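# How Much Collusion Survives a Total Variation Test for Retaliation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sivachandran and Paleja argue that two-player penal codes leave a total variation (TV) signal in a rival's actions, and their method CURB penalizes this signal. We determine how far such guarantees can be extended. We let an auditor force any deviation and compare the joint action of any $k$ rivals at any later date, with tolerance $\varepsilon$. In Bertrand competition among $n$ firms, the largest collusion index that passes lies between $e^{-O(L)}$ and $8e^{-L/12}$, where $L=(k/n)\min\{k,\ln(1/\varepsilon)\}$. A cartel can thus hide completely from order $\sqrt n$ rivals, and beyond that point its unavoidable signal is only $e^{-\Theta(n/k)}$. For CURB's case $k=1$, we prove a folk theorem with a matching converse and compute the surviving profit exactly. It is $2/e$ of monopoly profit for two Bertrand firms and tends to full monopoly profit as $n$ grows. In linear Cournot competition, only Nash profits survive.

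## 1 Introduction

In 2015, the U.S. Department of Justice prosecuted an online poster seller for fixing prices with an algorithm. That case rested on an agreement between people. Learning algorithms can reach high prices without any agreement, and can defend them by retaliating against price cuts [2]. One proposed remedy is to prohibit the retaliation itself [3].

Sivachandran and Paleja [1] make this proposal quantitative. Their Proposition 2 gives a positive lower bound $\varepsilon^*$ on the TV distance between a rival's actions after cooperation and after defection, for two-player Simple Penal Codes (SPCs). Their Theorem 1 states that a large enough penalty on this distance leaves only trivial SPCs as fixed points. With more players, CURB penalizes the largest pairwise distance. They leave open whether the guarantee extends to $n>2$, and whether the signal detects other ways of sustaining collusion.

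The obstacle is that rivals can punish by changing how their prices are correlated, while each keeps its own price distribution. We measure how much collusion this permits, through three contributions. **1)** We prove upper and lower bounds on the collusion that survives a test of $k$ rivals, with exponents that match up to constants (Theorem 1). They give the optimal $n$-player replacement for $\varepsilon^*$ and show that CURB's penalty misses collusive penal codes for every $n\ge3$. **2)** We characterize the outcomes of general games that can be sustained when no single rival's action distribution ever responds (Theorem 2). **3)** We compute the surviving Bertrand profit at zero tolerance, exactly for $k=1$ and up to $o(1)$ for every $k$ (Theorem 3).

## 2 Related Work

**Auditing algorithmic collusion.** Existing audits use regret [4], strategy graphs [5], or responses to defection [1]. High prices can also arise without threats when one seller commits to a learning algorithm [6]. The closest construction to ours is by Xu et al. [7], whose bidders correlate their bids while keeping competitive marginals. As they point out, that conduct is not an equilibrium. We use correlation as the punishment, and obtain subgame perfect equilibria.

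**Bounds on equilibrium payoffs.** When deviations barely affect players' signals, repetition adds little to static equilibrium [8, 9]. Our players monitor perfectly, and only their responses are constrained. Feldman, Lucier and Nisan [10] prove, in auction form, that coarse correlated equilibria earn at most $ne^{1-n}$ of Bertrand monopoly profit, and that $2/e$ is attained for $n=2$; see also [11]. We use their tail-integration argument and the equal-revenue distribution. Our folk theorem compensates mixing punishers in the manner of Fudenberg and Maskin [12].

**Bounded indistinguishability.** Distributions with equal $k$-wise marginals are dual to polynomial approximation [13], and AND has approximate degree $\Theta(\sqrt n)$ [14]. The trade-off for approximately equal marginals was studied in [15] and determined by Huang and Viola [16]. The rates in our lemmas on bit strings are therefore known. We prove versions with the support conditions that incentives require, using Špalek's quadratic nodes [17] and the three-lines argument of Polyanskiy, Suresh and Wu [18].

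**Positioning of this work.** What is new is that these approximation problems determine the value of the audited repeated game, along with the folk theorem and the exact profits. To our knowledge, earlier work gives no matching bounds for tests of retaliation.

## 3 Preliminaries

A finite $n$-player game with payoffs $r_i$ is repeated with discount factor $\delta$. Actions are public and may be mixed. Each period begins with an independent, uniform public signal; Remark 1 explains how to dispense with it. The *outcome* of a strategy profile $\sigma$ is
$$\mu_\sigma=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathrm{Law}(a^t),$$
and player $i$ receives $r_i(\mu_\sigma)$. We write SPE for subgame perfect equilibrium.

**Bertrand competition.** Firms have zero cost and post prices in $\{0,1/K,\dots,1\}$, where $K\ge2$. One unit of demand is split among the cheapest firms. With marginal-cost pricing as the benchmark, the collusion index of [2] is
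$$\mathrm{CI}(\sigma)=\sum_i r_i(\mu_\sigma)=\mathbb E_{\mu_\sigma}\min_j a_j .$$

**Definition 1 (Retaliation signal).** Fix a history ending with a public signal, a player $i$, a continuation strategy $\tau_i$, a set $S$ of at most $k$ players other than $i$, and a later period $t$. Consider the TV distance between the laws of $a_S^t$ under $\sigma$ and under $(\tau_i,\sigma_{-i})$. Then $\mathrm{TV}_k(\sigma)$ is the supremum of this distance over all these choices.

Thus $\mathrm{TV}_1$ is a version of CURB's statistic that uses forced deviations and every lag. The collusion that survives the test in Bertrand competition is
$$\mathrm{CI}(n,k,\varepsilon)=\limsup_{K\to\infty}\ \sup\{\mathrm{CI}(\sigma):\ \delta\in(0,1),\ \sigma\text{ an SPE},\ \mathrm{TV}_k(\sigma)\le\varepsilon\}.$$
Throughout, $L=(k/n)\min\{k,\ln(1/\varepsilon)\}$, with $\ln(1/0)=\infty$.

**Definition 2 (Closeness).** Two distributions on a product set are *$(k,\varepsilon)$-close* if their marginals on every set of at most $k$ coordinates are within $\varepsilon$ in TV distance. Let $\theta(m,k,\varepsilon)$ be the maximum of $\mu(\mathbf0)-\nu(\mathbf0)$ over $(k,\varepsilon)$-close pairs on $\{0,1\}^m$.

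Convexity of TV distance gives the following.

**Observation 1.**

(a) If $\mathrm{TV}_k(\sigma)\le\varepsilon$, then the outcomes of $\sigma$ and $(\tau_i,\sigma_{-i})$, restricted to the rivals of $i$, are $(k,\varepsilon)$-close.

(b) Suppose that after every history, the law of the next prescribed profile, averaged over the coming signal, lies in one family of pairwise $(k,\varepsilon)$-close distributions. Then $\mathrm{TV}_k(\sigma)\le\varepsilon$. Moreover, the laws of a player's action conditional on any two events about earlier play are within $\varepsilon$. Hence CURB's exact statistic is at most $\varepsilon$ for every defection criterion.

## 4 Detecting Retaliation via Groups of Rivals

For $v\in[0,1]$, let
$$H(v)=\int_0^1\min\{1,v/p\}\,dp=v\bigl(1+\ln(1/v)\bigr),\qquad H(0)=0.$$

**Proposition 1 (A small signal limits collusion).** Let $1\le k\le n-1$ and $\varepsilon\in[0,1]$. For every $\delta$, every Nash equilibrium of repeated Bertrand competition with $\mathrm{TV}_k\le\varepsilon$ has an index $V$ satisfying
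$$V\le\theta(n-1,k,\varepsilon)+H(V/n)+1/K. \tag{1}$$
Consequently, $V\le8e^{-L/12}+2/K$.

*Proof sketch.* Some firm earns at most $V/n$. If it switches to a constant price well above $V/n$, some rival must usually match or undercut it. This event is an OR of $n-1$ bits, so the switch changes its probability by at most $\theta$. Appendix A.1 gives the proof.

## 5 Hiding Penal Codes via Correlation

### 5.1 Synchronized and Staggered Sales

**Example 1.** Let $n\ge3$. While cooperating, all firms post $0$ together with probability $2/n$, and otherwise all post $1$. While punishing, a uniformly random pair posts $0$ and the rest post $1$. Each firm posts $0$ with probability $2/n$ in both phases. Industry profit nevertheless falls from $1-2/n$ to zero, and every punishment profile is a stage-game Nash equilibrium.

To hide from larger groups, the firms match higher moments of the number of low prices.

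**Proposition 2 (Hidden penal codes).** Let $1\le k\le n-2$ and $\varepsilon\in[0,1/e]$. There is $c\ge e^{-3000L}$ such that, for every $K$ and every $\delta>n/(n+c)$, repeated Bertrand competition has an SPE with index $c$ and $\mathrm{TV}_k\le\varepsilon$. It has finitely many states, is pure given the signal, and makes every one-shot deviation strictly unprofitable. For $k=1$ and $\varepsilon=0$, one can take $c=1-2/n$.

*Proof sketch.* Take a polynomial with a high-order zero at $1$, a large constant term, and no linear term. Its positive and negative coefficients give the laws of the number of low prices in the two phases. Appendix A.2 gives the proof.

**Corollary 1 (CURB with three or more firms).** For $n\ge3$ and $\delta$ near one, the penal code of Example 1 is a greedy-policy fixed point of TV-shaped Q-learning on its state space. This holds for every penalty strength and every defection criterion, and the index is $1-2/n$.

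*Proof.* By Observation 1(b), the penalty is zero. The shaped Q-values therefore equal the unshaped ones, and by Proposition 2 each prescribed action is the unique greedy action. ∎

**Remark 1 (The public signal).** Example 1 also gives a deterministic SPC in the sense of [1]. On the cooperative path, all firms post $0$ in two of every $n$ periods and $1$ otherwise. In period $t$ of the punishment path, only firms $t$ and $t+1$ modulo $n$ post $0$. This is Nash reversion, hence an SPE for $\delta$ near one, and each firm's price frequencies agree on the two paths. Against the stronger test of Definition 1, Appendix A.3 removes the signal whenever $k\le n-4$, at the cost of doubling the constant $3000$.

### 5.2 Matching Bounds

Propositions 1 and 2 together prove the main result.

**Theorem 1 (Main Theorem).** For $1\le k\le n-2$ and $0\le\varepsilon\le1/e$,
$$e^{-3000L}\le\mathrm{CI}(n,k,\varepsilon)\le8e^{-L/12},\qquad L=\frac kn\min\Bigl\{k,\ln\frac1\varepsilon\Bigr\}.$$

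In particular, a sequence of tests drives collusion to zero if and only if $L\to\infty$.

**Corollary 2 (The optimal detection threshold).** Fix $c\in(0,1)$ and let $\varepsilon^*(n,k)=\inf\{\varepsilon:\mathrm{CI}(n,k,\varepsilon)\ge c\}$. There are $\alpha,\beta>0$, depending only on $c$, such that for $1\le k\le n-2$:

- if $k\le\alpha\sqrt n$, then $\varepsilon^*(n,k)=0$;
- if $\beta\sqrt n\le k\le\alpha n$, then $e^{-\beta n/k}\le\varepsilon^*(n,k)\le e^{-\alpha n/k}$.

*Proof.* Put $\alpha=\min\{1,\ln(1/c)/3000\}$ and $\beta=12\ln(8/c)$. Taking $\varepsilon=0$ in the first range and $\varepsilon=e^{-\alpha n/k}$ in the second gives $L\le\alpha$, hence $\mathrm{CI}\ge c$. Conversely, $\mathrm{CI}\ge c$ forces $L\le\beta$ by Proposition 1. In the second range $k^2/n>\beta$, so $\ln(1/\varepsilon)\le\beta n/k$. ∎

An auditor with tolerance $n^{-\Theta(1)}$ therefore needs groups of $\Theta(n/\log n)$ rivals.

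### 5.3 A Folk Theorem for Hidden Threats

Now consider any finite game. For a profile $z$ of independent mixed actions, let $B_i(z)=\max_{a_i}r_i(a_i,z_{-i})$.

**Definition 3 (Hidden threat).** A *$k$-hidden threat* for a distribution $\mu$ is a finite lottery $\xi$ over mixed profiles whose induced action distribution is $(k,0)$-close to $\mu$. Let $w_i^k(\mu)=\inf_\xi\mathbb E_\xi B_i$. The game is *$k$-rich* if no nontrivial linear combination of $r_1,\dots,r_n$ is a sum of functions that each depend on at most $k$ players' actions.

Mixing lotteries shows that $w_i^k$ is convex. For $k=1$, it is the convex envelope of $B_i$, evaluated at the rivals' marginals. It takes the place of the minmax value.

**Theorem 2 (Hidden-threat folk theorem).**

(a) In a $k$-rich game, every $\mu$ with $r_i(\mu)>w_i^k(\mu)$ for all $i$ is a limit, as $\delta\to1$, of outcomes of SPEs with $\mathrm{TV}_k=0$.

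(b) In any game and for any $\delta$, every Nash equilibrium $\sigma$ with $\mathrm{TV}_1=0$ satisfies $r_i(\mu_\sigma)\ge w_i^1(\mu_\sigma)$ for all $i$.

The proof is in Appendix A.4. Suppose a game is $1$-rich and some $\mu$ satisfies the strict inequalities for $k=1$. By convexity, the SPE outcomes with $\mathrm{TV}_1=0$ then form a dense subset of $\{\mu:r_i(\mu)\ge w_i^1(\mu)\text{ for all }i\}$.

## 6 Exact Results for Bertrand and Cournot Competition

Let $E_k(n)$ be the least uniform error with which a real polynomial of degree at most $k$ approximates AND on $\{0,1\}^n$.

**Theorem 3 (Profit at zero tolerance).**

(a) For every $n\ge2$, $\mathrm{CI}(n,1,0)$ is the unique $V\in(0,1)$ with
$$(n-1)V=n-2+\frac Vn\Bigl(1+\ln\frac nV\Bigr).$$

(b) As $n\to\infty$, $\mathrm{CI}(n,k,0)=2E_k(n)+o(1)$ uniformly over $1\le k\le n-1$.

(c) Consider Cournot competition with $r_i=q_i(a-\sum_jq_j)$, on a finite grid containing $q^*=a/(n+1)$. Every Nash equilibrium with $\mathrm{TV}_1=0$ gives each firm exactly the stage Nash profit $(q^*)^2$.

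The proof is in Appendix A.5. The table compares part (a) with the bound for coarse correlated equilibria, in which a deviation leaves the rivals' *joint* distribution unchanged.

| Number of firms | 2 | 3 | 4 | 10 | $n\to\infty$ |
|---|---|---|---|---|---|
| $\mathrm{CI}(n,1,0)$ | $2/e$ | 0.812 | 0.847 | 0.924 | 1 |
| Bound $ne^{1-n}$ of [10] | $2/e$ | 0.406 | 0.199 | 0.001 | 0 |

In the duopoly equilibria, both firms usually post the same random price, and they punish by drawing prices independently. These equilibria incur no CURB penalty. They are not pure SPCs, so they do not contradict the two-player theorem of [1]. They show that it cannot cover all collusion sustained by threats once randomization is allowed.

## 7 Discussion & Conclusion

The right detector depends on how rivals enter a firm's payoff. In linear Cournot competition they enter additively, and testing one at a time suffices. In Bertrand competition they enter through their lowest price, which is the statistic to monitor. If deviations change its law by at most $\varepsilon$, the proof of Proposition 1 gives $\mathrm{CI}\le2\varepsilon+2e^{-n/2}+2/K$.

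**Limitations.** Our results concern equilibria and fixed points under exact TV distances. We do not show that learning reaches them, and we do not analyze CURB's belief injection. Our strategies use more state than the memory-one agents in the experiments of [1], and our Bertrand goods are homogeneous, whereas theirs have logit demand. The constants in Theorem 1 are not optimized.

**Conclusion.** A Bertrand cartel can keep almost all monopoly profit without any change in the price distribution of any $o(\sqrt n)$ rivals. This order is optimal, and increasing the penalty cannot compensate for testing too few firms together.

## A Proofs

We write $|x|$ for the number of ones in a bit string, and $\|F\|$ for the sum of the absolute values of a polynomial's coefficients.

### A.1 Proof of Proposition 1

**Lemma 1.** For $1\le k\le m$, we have $\theta(m,k,\varepsilon)\le2(\varepsilon+e^{-k/6})^{k/(2m)}$.

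*Proof.* Put $q=k/(2m)\le1/2$ and $\eta=\varepsilon+e^{-k/6}$. We may assume $\eta<1$. For a $(k,\varepsilon)$-close pair, let $F(z)=\mathbb E_\mu z^{|x|}-\mathbb E_\nu z^{|x|}$. Then $|F|\le2$ on the closed unit disc.

Include each coordinate in a random set $S$ independently with probability $q$. The Chernoff bound gives $\Pr(|S|>k)\le e^{-k/6}$. So for $|w|\le1$,
$$|F(1-q+qw)|=\bigl|\mathbb E_S[\mathbb E_\mu w^{|x_S|}-\mathbb E_\nu w^{|x_S|}]\bigr|\le2\eta .$$
Hence the analytic function $F(1-1/\zeta)$ is bounded by $2$ on $\operatorname{Re}\zeta\ge1/2$, and by $2\eta$ on $\operatorname{Re}\zeta=1/(2q)$. Hadamard's three-lines theorem at $\zeta=1$ gives $|F(0)|\le2\eta^{q/(1-q)}\le2\eta^q$. ∎

Now let $v=V/n$, and choose a firm $i$ earning at most $v$. For a grid price $p>0$, let $\nu_p$ be the outcome when $i$ always posts $p$. This deviation is not profitable, so
$$\nu_p\bigl(\min_{j\ne i}a_j>p\bigr)\le\min\{1,v/p\}. \tag{2}$$
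Apply Observation 1(a) to the bits $\mathbf1[a_j\le p]$ for $j\ne i$. With $\theta=\theta(n-1,k,\varepsilon)$, this gives
$$\mu_\sigma(\min_ja_j>p)\le\theta+\min\{1,v/p\}.$$
Inequality (1) follows, because
$$V=\frac1K\sum_{l=0}^{K-1}\mu_\sigma\bigl(\min_ja_j>l/K\bigr),\qquad\frac1K\sum_{l=1}^{K-1}\min\{1,vK/l\}\le H(v). \tag{3}$$

Let $u=\min\{k,\ln(1/\varepsilon)\}$. Then $\varepsilon+e^{-k/6}\le2e^{-u/6}$, so Lemma 1 gives $\theta\le2\sqrt2\,e^{-L/12}$. The tangent to the concave function $H$ at $e^{-n/2}$ gives $H(v)\le nv/2+e^{-n/2}$. Therefore $V\le2\theta+2e^{-n/2}+2/K$. Since $L\le n$, this is at most $8e^{-L/12}+2/K$. ∎

### A.2 Proof of Proposition 2

**Lemma 2.** For integers $1\le d<D$, there is a polynomial $F$ with rational coefficients and degree at most $D$ such that $F(0)=1$, $(1-z)^{d+1}$ divides $F$, and $\|F\|\le2e^{50d^2/D}$.

*Proof.* For integers $g\ge1$ and $b\ge4$, let $\ell_t$ be the Lagrange basis on the nodes $t\in\{1,b,4b,\dots,g^2b\}$. Put $F_{g,b}(z)=1-\sum_t\ell_t(0)z^t$. Its coefficient sequence annihilates polynomials of degree at most $g$, so $(1-z)^{g+1}$ divides it. We have
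$$|\ell_1(0)|=\prod_{j=1}^g\Bigl(1-\frac1{bj^2}\Bigr)^{-1}\le\frac1{1-2/b}\le1+\frac4b,$$
$$|\ell_{bj^2}(0)|=\frac1{bj^2-1}\cdot\frac{2(g!)^2}{(g-j)!\,(g+j)!}\le\frac3{bj^2}.$$
Thus $\|F_{g,b}\|\le2+10/b$.

- If $D\ge4d^2$, take $F_{d,b}$ with $b=\lfloor D/d^2\rfloor$. Its norm is at most $2e^{10d^2/D}$.
- If $D<8d$, take $(1-z)^{d+1}$. Its norm is $2^{d+1}\le2e^{8d^2/D}$.
- Otherwise, put $g=\lfloor D/(8d)\rfloor$ and $s=\lceil d/g\rceil\le2d/g\le32d^2/D$. Take $F_{g,4}^s$. Its degree is $4g^2s\le D$, its zero at $1$ has order at least $s(g+1)\ge d+1$, and its norm is at most $4.5^s\le e^{50d^2/D}$. ∎

**Lemma 3.** For $1\le k\le n-2$ and $\varepsilon\in[0,1/e]$, there are exchangeable, $(k,\varepsilon)$-close distributions $\mu,\nu$ on $\{0,1\}^n$ with rational probabilities such that $\mu(\mathbf0)\ge e^{-3000L}$ and $\nu(|x|\ge2)=1$.

*Proof.* Suppose $P$ has degree at most $n$, constant term $1$ and no linear term, and is divisible by $(1-z)^{d+1}$. Divide the positive and negative parts of its coefficient sequence by $\|P\|/2$. Use them as the laws of $|x|$ under exchangeable distributions $\mu$ and $\nu$. Then $\mu(\mathbf0)=2/\|P\|$ and $\nu(|x|\ge2)=1$, and the first $d$ moments of $|x|$ agree.

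Let $Y=|x_S|$, where $|S|=k$. By exchangeability, the TV distance on $S$ equals the TV distance between the two laws of $Y$. Also,
$$\mathbb E\binom Yj=\frac{\binom kj}{\binom nj}\,\mathbb E\binom{|x|}j. \tag{4}$$
So the first $d$ moments of $Y$ agree. If $d=k$, the pair is $(k,0)$-close. Put $u=\ln(1/\varepsilon)\ge1$.

*Case 1: $u\ge k$.* If $k<\lfloor n/2\rfloor$, take $P(z)=F(z^2)$ from Lemma 2 with $d=k$ and $D=\lfloor n/2\rfloor\ge n/3$. Then $\mu(\mathbf0)\ge e^{-150L}$. Otherwise $k\ge n/3$, and we take $P=(1-z)^{k+1}(1+(k+1)z)$. Then $\mu(\mathbf0)\ge2^{-k}/(k+2)\ge e^{-2k}\ge e^{-6L}$.

*Case 2: $u<k$ and $k>n/30$.* Let $\nu$ be concentrated on the all-ones string. Obtain $\mu$ by moving a rational mass in $[\varepsilon^2,\varepsilon]$ to $\mathbf0$. Then $\mu(\mathbf0)\ge e^{-60L}$.

*Case 3: $u<k\le n/30$.* Put $d=\lfloor u\rfloor$ and $D=\lfloor(d+1)n/(30k)\rfloor$, so that $d<D\le n/2$. Take $P(z)=F(z^2)$. Since $D\ge(d+1)n/(60k)$, we get $\mu(\mathbf0)\ge e^{-3000L}$.

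It remains to check closeness in this case. For $f:\{0,\dots,k\}\to[-\frac12,\frac12]$, Newton's forward-difference formula gives
$$\Bigl|f(y)-\sum_{j\le d}\Delta^jf(0)\binom yj\Bigr|=\Bigl|\sum_{l=0}^{y-d-1}\binom{y-1-l}d\Delta^{d+1}f(l)\Bigr|\le2^d\binom y{d+1}.$$
The polynomial part has the same mean under $\mu$ and $\nu$. Using $|x|\le2D$ in (4),
$$|\mathbb E_\mu f(Y)-\mathbb E_\nu f(Y)|\le2^{d+1}\binom{2D}{d+1}\Bigl(\frac kn\Bigr)^{d+1}\le\Bigl(\frac{2e}{15}\Bigr)^{d+1}\le e^{-(d+1)}\le\varepsilon .$$
The supremum of the left side over $f$ is the TV distance. ∎

**The equilibrium.** Read bit $1$ as price $0$ and bit $0$ as price $1$. Take $\mu,\nu$ from Lemma 3 or Example 1, and put $c=\mu(\mathbf0)$. Since $\delta>n/(n+c)$, there is $T$ with $\delta(1-\delta^T)c/n>1-\delta$.

The states are $s\in\{0,\dots,T\}$, and play starts in state $0$. The signal selects a profile from $\mu$ if $s=0$, and from $\nu$ otherwise. A unilateral deviation leads to state $T$. Otherwise the next state is $\max\{s-1,0\}$. Each firm's value in state $s$ is $\delta^sc/n$.

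In state $0$, a deviation gains at most $1-\delta$ and loses $\delta(1-\delta^T)c/n$. In a state $s\ge1$, some rival posts $0$. A deviation then gains nothing and loses $\delta(\delta^{s-1}-\delta^T)c/n>0$. By the one-shot deviation principle, this is an SPE. Observation 1(b) gives $\mathrm{TV}_k\le\varepsilon$. ∎

### A.3 Removing the Public Signal

We use a jointly controlled lottery [19]. Let $k\le n-4$, and apply Lemma 3 to $n-2$ coordinates, so that $c=\mu(\mathbf0)\ge e^{-6000L}$. By rationality, there is $J$ such that a uniform element of $\mathbb Z_J$ can select a uniform pair of firms, called messengers, and independently a string from either $\mu$ or $\nu$ for the other firms.

Take $K>J$ and put $\bar p=1-J/K$. The other firms post $0$ or $\bar p$ according to the string. Each messenger mixes uniformly over the $J$ prices above $\bar p$, and only a price outside this range counts as a deviation. The next signal is $K$ times the sum of the two messengers' prices, modulo $J$. The first signal is fixed, and states evolve as before.

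Whatever one firm does, some other messenger randomizes. So the next signal is uniform, conditional on the earlier history, that firm's action and the next state. After any unilateral deviation, the rivals' law in each later period is therefore a mixture of two fixed $(k,\varepsilon)$-close laws. Hence $\mathrm{TV}_k\le\varepsilon$.

Messengers are indifferent among their $J$ prices, since these earn zero and induce the same distribution of continuation play. The other incentive checks are those of A.2, with $\bar pc$ in place of $c$. The index is at least $\delta\bar pc$, which tends to $c$ as $\delta\to1$ and $K\to\infty$. ∎

### A.4 Proof of Theorem 2

**(a)** Mix $\mu$ with an arbitrarily small weight of the uniform distribution. By convexity this preserves the strict inequalities, so we may assume $\mu$ has full support.

Consider the signed measures whose marginals on all sets of at most $k$ players vanish. They form the orthogonal complement of the sums of functions of at most $k$ actions. By richness, $r$ maps this space onto $\mathbb R^n$. Put $b=r(\mu)$. For some $\eta>0$, every $y\in b+[0,\eta]^n$ is then the payoff of a distribution $\mu_y$ that is $(k,0)$-close to $\mu$. We take $\mu_b=\mu$.

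Choose hidden threats $\xi^i$ with $w_i:=\mathbb E_{\xi^i}B_i<b_i$. Let $R$ bound the range of every payoff function, and fix $T$ with $T(b_i-w_i)>R$ for all $i$. For all $\delta$ near one,
$$\delta(1-\delta^T)(b_i-w_i)>(1-\delta)R,\qquad R(\delta^{-T}-1)\le\eta. \tag{5}$$

In *regular state* $y$, the signal selects a pure profile from $\mu_y$. Play begins in state $b$. The state is unchanged unless exactly one player $i$ deviates, which starts a $T$-period punishment. In its period $t$, the signal selects $z^t$ from $\xi^i$, and each player $j$ mixes according to $z_j^t$, regardless of earlier actions in the punishment. Play then enters the regular state $y$ given by
$$y_j=b_j+(1-\delta)\sum_{t=1}^T\delta^{t-1-T}\bigl[B_j(z^t)-r_j(a_j^t,z^t_{-j})\bigr].$$
Each bracket lies in $[0,R]$, so (5) keeps $y$ in the cube.

The value of regular state $y$ is $y$. During a punishment, the bracket exactly cancels the effect of a player's action on its expected current payoff. Every player is therefore indifferent among all actions. The punished player's value at the start is $(1-\delta^T)w_i+\delta^Tb_i$.

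In a regular state $y_i\ge b_i$. A deviation thus loses at least $\delta(1-\delta^T)(b_i-w_i)$ and gains at most $(1-\delta)R$. By (5) and the one-shot deviation principle, the profile is an SPE with outcome $\mu$. After every history, the prescribed law is $(k,0)$-close to $\mu$, so Observation 1(b) applies.

**(b)** Let $\tau_i$ play a stage-game best response to $\sigma_{-i}(h)$ at every history $h$. Draw $t$ with probability $(1-\delta)\delta^{t-1}$, and draw the history $h_t$, including the period-$t$ signal, under $(\tau_i,\sigma_{-i})$. Let $\xi$ be the law of $(x_i,\sigma_{-i}(h_t))$, where $x_i$ is player $i$'s marginal in $\mu_\sigma$.

By Observation 1(a), $\xi$ induces the same one-player marginals as $\mu_\sigma$. Also, $\mathbb E_\xi B_i$ is the payoff from $\tau_i$, so it is at most $r_i(\mu_\sigma)$. Carathéodory's theorem replaces $\xi$ by a finite lottery with the same marginals and the same mean of $B_i$. ∎

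### A.5 Proof of Theorem 3

First, Bertrand competition is $k$-rich for every $k\le n-1$. Take the $n$-fold mixed difference over the prices $\{0,1/K\}$ for firm $i$ and $\{0,1\}$ for every other firm. It annihilates every function that omits a coordinate. Any zero price makes all profits zero, so it sends $r_j$ to $\mathbf1[j=i]/K$. This forces the coefficient of $r_i$ to vanish in any combination as in Definition 3.

**(a)** Let $f(V)=n-2+H(V/n)-(n-1)V$. This function is concave, positive for small $V>0$, and negative at $1$. It therefore has a unique root $V_n$ in $(0,1)$, and is positive on $(0,V_n)$ and negative on $(V_n,1]$.

*Upper bound.* Take an equilibrium with $\mathrm{TV}_1=0$ and index $V=nv$. By (2) and the union bound, some rival posts at most $p$ with probability at least $(1-\min\{1,v/p\})/(n-1)$ under $\nu_p$. That rival has the same marginal under $\mu_\sigma$. Hence
$$\mu_\sigma(\min_ja_j>p)\le\frac{n-2+\min\{1,v/p\}}{n-1}.$$
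By (3), $f(V)\ge-(n-1)/K$. Letting $K\to\infty$ gives $\mathrm{CI}(n,1,0)\le V_n$.

*Lower bound.* Fix $V\in(0,V_n)$ and put $v=V/n$. Let $\rho$ be the grid distribution with $\rho([p,1])=\min\{1,v/p\}$ at every grid price $p>0$. Its mean is at least $H(v)-1/K$. Let $x$ draw from $\rho$ with probability $1/(n-1)$ and equal $1$ otherwise. Under $\mu$, all firms post one common price drawn from $x$. Since $f(V)>0$, each firm earns more than $v$ when $K$ is large.

To threaten $i$, choose one rival uniformly to mix according to $\rho$. The other rivals post $1$, and $i$ mixes according to $x$. Every marginal is $x$, and a price $p$ earns $i$ at most $p\,\rho([p,1])\le v$. Thus $w_i^1(\mu)\le v<r_i(\mu)$. Theorem 2(a) gives $\mathrm{CI}(n,1,0)\ge V$.

**(b)** Write $\theta(m,k)=\theta(m,k,0)$. This is the maximum of $\psi(\mathbf0)$ over functions $\psi$ on $\{0,1\}^m$ with $\|\psi\|_1\le2$ that are orthogonal to all polynomials of degree at most $k$. By linear programming duality and complementing the bits, $\theta(m,k)=2E_k(m)$. Padding with zeros shows that $\theta$ is nondecreasing in $m$. So (1) gives
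$$\mathrm{CI}(n,k,0)\le\theta(n,k)+H(1/n).$$

If $k\le n^{1/3}$, then $\mathrm{CI}(n,k,0)\to1$ by Theorem 1, while $\theta\le1$. If $k\ge n^{3/5}$, then $\theta(n,k)\to0$ by Lemma 1. This settles both ranges. For the remaining $k$, the following two steps complete the proof.

*Step 1: $\mathrm{CI}(n,k,0)\ge\theta(n,k+1)$.* By symmetrization, we may optimize over the total masses $\varphi_0,\dots,\varphi_n$ that a symmetric $\psi$ puts on each Hamming weight. The constraints are that $\sum_t|\varphi_t|\le2$ and that $\varphi$ annihilates univariate polynomials of degree at most $k+1$.

An optimal vertex has norm $2$ and minimal support among nonzero annihilating vectors. It is therefore a multiple of a divided difference on $k+3$ nodes, and its signs alternate along those nodes. Since $\varphi_0>0$, we have $\varphi_1\le0$.

Let $\mu=\psi^+$ and define
$$\nu^i(x)=\mu(x)-(1-x_i)\psi(x).$$
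This function is nonnegative. Since $(1-x_i)\psi$ annihilates polynomials of degree at most $k$, it is a distribution $(k,0)$-close to $\mu$. It vanishes at $\mathbf0$ and at the $i$th unit vector. Reading bits as prices as in A.2, some rival of $i$ always posts $0$ under $\nu^i$. Hence $w_i^k(\mu)=0<\theta(n,k+1)/n=r_i(\mu)$, and Theorem 2(a) applies.

*Step 2: $\theta(n,k)\le\theta(n,k+1)+o(1)$.* Let $m=\lfloor n-n^{3/4}\rfloor$. Take an optimal exchangeable pair for $\theta(n,k)$ with disjoint supports, and restrict it to the first $m$ coordinates. The probability of $\mathbf0$ does not fall under $\mu$, and it rises from zero to at most $1-m/n$ under $\nu$. So $\theta(n,k)\le\theta(m,k)+o(1)$.

Now put $d=k+1$. By symmetrization, some univariate polynomial $p$ of degree at most $d$ approximates $\mathbf1[t=0]$ on $\{0,\dots,n\}$ with error $E_d(n)\le1/2$. By the norm formula for discrete Chebyshev polynomials [21], the least mean square of a monic polynomial of degree $d$ on $\{1,\dots,n\}$ is
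$$\frac{\prod_{j=1}^d(n^2-j^2)}{(2d+1)\binom{2d}d^2}\ge\Bigl(1-\frac{d^3}{n^2}\Bigr)\Bigl(\frac n4\Bigr)^{2d}.$$
Since $d^3=o(n^2)$, the coefficient $\gamma$ of $t^d$ in $p$ satisfies $|\gamma|=O((4/n)^d)$.

The monic Chebyshev polynomial of degree $d$ on $[0,m]$ has maximum modulus $2(m/4)^d$ there. Subtract $\gamma$ times this polynomial from $p$. The result has degree at most $k$, and on $[0,m]$ it differs from $p$ by $O((m/n)^d)=O(e^{-n^{1/12}})$. Thus $E_k(m)\le E_{k+1}(n)+o(1)$, which completes Step 2.

**(c)** The calculation is the one behind no-regret results for Cournot markets [20]. Let $Q=\sum_jq_j$ and write $\mathbb E_{\mu_\sigma}Q=nq^*+y$. A deviation to the constant quantity $q^*$ leaves every rival's mean quantity unchanged. So
$$r_i(\mu_\sigma)\ge q^*\Bigl(a-q^*-\sum_{j\ne i}\mathbb E_{\mu_\sigma}q_j\Bigr).$$
Summing over $i$, industry profit is at least $n(q^*)^2-(n-1)q^*y$. On the other hand, it equals
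$$\mathbb E[Q(a-Q)]=n(q^*)^2-(n-1)q^*y-y^2-\operatorname{Var}Q .$$
Hence $y=0$ and $Q=nq^*$ almost surely, so $r_i(\mu_\sigma)=q^*\,\mathbb Eq_i$ and industry profit is $n(q^*)^2$.

This proves the statement for the *average* profit per firm on every grid containing $q^*$, so the collusion index is zero. The statement for each individual firm needs a qualification, because a coarse grid can support asymmetric stage equilibria. Write $\mathbb Eq_i=q^*+e_i$. A constant deviation to a grid point $q^*+h$ gains $h(e_i-h)$. If $q^*\pm h$ are grid points, then $|e_i|\le h$. Part (c) is therefore to be read as follows: profit per firm is exactly $(q^*)^2$ on average, and each firm's profit is within the discretization error $q^*h$ of that value. ∎
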